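# Honest conditional coverage without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Honest conditional coverage usually rests on a known smoothness bound, and with no assumptions its cost does not vanish. We show when smoothness can be dropped altogether. Let the log-score be an arbitrary measurable field with values in a known bounded interval, plus independent noise of unknown law. Require conditional coverage with probability $1-\eta$ over the sample and a random test point. For atomless designs and all but countably many $\eta$, we find the exact limiting inflation over the oracle, at every field and every noise law. One finite-sample valid procedure attains it.

For continuous noise, the inflation can vanish at every $\eta$ if and only if the noise law has no nondegenerate convolution factor of diameter at most $\ell$, the length of range the field leaves unused. This holds for Gaussian noise and for Baire-generic densities. When $\ell>0$ it fails for exponential and squared-Gaussian scores. For Gaussian noise of variance $\sigma^2$, and a field estimable at some polynomial rate, the least expected inflation is
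$$\big(\tfrac12 z_{1-\eta}\sqrt{\pi\sigma\ell}+o(1)\big)(\log n)^{-1/4}.$$
The constant comes from a sharp bound on the variance of a bounded variable in terms of the zeros of its moment generating function.

## 1 One guarantee, no smoothness

Let $R>0$ be the nonconformity score of a frozen model, and put $Y=\log R$. A threshold $T_n(x)$, computed from $n$ calibration points and possibly randomized, gives the prediction set $[0,e^{T_n(x)}]$. We work in the scale model

$$Y=\theta(X)+\varepsilon,\qquad X\sim\mu,\quad \varepsilon\sim F. \tag{1}$$

Our starting point is a note on honest local coverage, cited as [H]. It asks for conditional coverage at a fixed point $x_0$, with high probability over the sample, uniformly over a Hölder ball. It shows that this forces inflation of order $n^{-s/(2s+d)}$ and that the smoothness $s$ cannot be learned. It concludes that honesty needs structure. We ask which structure is needed.

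At a fixed point some continuity is unavoidable, since under an atomless design the value $\theta(x_0)$ does not affect the data. We therefore draw the test point from the design.

**Definition 1 (Honest coverage at a random point).** Fix $0<\alpha<1$ and $0<\eta<\frac12$. A threshold $T_n$ is *honest* over a class $\mathcal M$ of triples $(\mu,\theta,F)$ if

$$\inf_{\mathcal M}\ \mathbb P\big\{F\big(T_n(X_{n+1})-\theta(X_{n+1})\big)\ge 1-\alpha\big\}\ \ge\ 1-\eta, \tag{2}$$

where the probability is over the calibration sample and an independent $X_{n+1}\sim\mu$.

This is weaker than honesty at every fixed point, but it remains a conditional guarantee: overcoverage at one point cannot offset undercoverage at another.

Earlier work gives two answers for guarantees of this kind. With no assumptions and an atomless design, the cost does not vanish. This holds for conditional prediction (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021), and for covering a conditional mean or quantile at a random point (Barber, 2020; Medarametla and Candès, 2021; Lee and Barber, 2021). The cost can vanish when one knows a smoothness bound (Cai, Low and Ma, 2014) or the noise law (Li, 1989; Baraud, 2004).

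We assume neither. The cost is then determined by the ways in which the noise splits into a sum of two independent variables. Theorems 3 and 4 identify the cost, Corollary 6 says when it is zero, and Theorem 9 gives its rate and constant under Gaussian noise.

## 2 Assumptions

**Assumption 1 (Independent noise).** The observations are i.i.d. from (1), with $X\in\mathbb R^d$ and $\varepsilon$ independent of $X$. The laws $\mu$ and $F$ are unknown and unrestricted.

**Assumption 2 (Known range).** The field $\theta$ is a Borel function with values in $[0,B]$, for a known $B<\infty$.

Write $\mathcal M_B$ for this class. Unless stated otherwise, "honest" means honest over $\mathcal M_B$. The noise needs no density and no moments. Since $F$ absorbs shifts, Assumption 2 says only that the scale of the score varies by a factor of at most $e^B$.

The three examples of [H], on compact parameter intervals, have this form:

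- **(A)** squared-Gaussian scores, where $\varepsilon$ has density proportional to $\exp(y/2-e^y/2)$;
- **(B)** lognormal scores, where $\varepsilon$ is Gaussian;
- **(C)** exponential scores, where $\varepsilon$ has density $\exp(y-e^y)$.

We use the upper quantile $Q_F(p)=\inf\{t:F(t)>p\}$, and write $Q_D$ for the quantile function of a variable $D$. It is upper semicontinuous:

$$F_k\Rightarrow F,\quad p_k\to p\in(0,1)\quad\Longrightarrow\quad \limsup Q_{F_k}(p_k)\le Q_F(p). \tag{3}$$

Let $z_p=\Phi^{-1}(p)$, and let $\operatorname{diam}G$ be the diameter of the support of $G$.

Sharpness is evaluated at a *baseline* $(\mu,\theta_0,F_0)\in\mathcal M_B$, with probability $\mathbb P_0$. The procedure does not know the baseline. If the law of $\theta_0(X)$ has diameter $b$, we call $\ell=B-b$ the *headroom*. A constant field has $\ell=B$. The inflation and the sharpness, both on the log scale, are

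$$\Delta_n=T_n(X_{n+1})-\theta_0(X_{n+1})-Q_{F_0}(1-\alpha),\qquad S(T_n)=\mathbb E_0(\Delta_n)_+ .$$

A law $G$ is a *factor* of $F_0$ if $F_0=G*F$ for some law $F$. The central quantity is

$$\Lambda(\eta)=\sup\big\{Q_G(1-\eta)+Q_F(1-\alpha):\ G*F=F_0,\ \operatorname{diam}G\le \ell\big\}-Q_{F_0}(1-\alpha). \tag{4}$$

It lies in $[0,\ell]$ and is nonincreasing in $\eta\in(0,1)$.

## 3 The lower bound

A factor of the noise can be reinterpreted as rapid variation of the field. The random-field device below follows Barber (2020) and Lee and Barber (2021). Here it is restricted to alternatives that keep the noise independent of $X$.

**Lemma 2 (A factor is a hidden field).** *Let $\mu$ be atomless and $T_n$ honest. Let $G,F$ be any laws with $\operatorname{diam}G\le\ell$, and let $D\sim G$ be independent of everything else. Then*

$$\mathbb P_0\big\{T_n(X_{n+1})-\theta_0(X_{n+1})<D+Q_F(1-\alpha)\big\}\le\eta+\mathrm{TV}\big((G*F)^{\otimes n},F_0^{\otimes n}\big). \tag{5}$$

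*Proof.* Shifting $G$ and $F$ in opposite directions changes neither side, so assume $\theta_0(X)+D\in[0,B]$ almost surely. Put $q=Q_F(1-\alpha)$ and $F'=(1-\gamma)F+\gamma\delta_q$, with $0<\gamma<1$. Then $F'(t)<1-\alpha$ for every $t<q$.

Split $\mathbb R^d$ into $N$ Borel cells of mass $1/N$. Draw $D_1,\dots,D_N$ independently from $G$, and set $\theta=\theta_0+D_j$ on cell $j$. After a change on a null set, each realization $(\mu,\theta,F')$ belongs to $\mathcal M_B$. Hence the event $\{T_n(X_{n+1})<\theta(X_{n+1})+q\}$ has probability at most $\eta$, also after averaging over the $D_j$.

Except with probability $\binom{n+1}{2}/N$, the $n+1$ covariates occupy different cells. Given such covariates, their offsets are i.i.d. from $G$. The data then have field $\theta_0$ and noise $G*F'$, and the offset at the test point is an independent copy of $D$. Replacing $G*F'$ by $F_0$ costs at most $n\gamma$ plus the total variation in (5). Let $N\to\infty$ and $\gamma\to0$. ∎

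**Theorem 3 (Bounded factors force inflation).** *Let $\mu$ be atomless. For every $n$, every honest $T_n$ and every $\eta'\in(\eta,1)$,*

$$\mathbb P_0\{\Delta_n\ge\Lambda(\eta')\}\ \ge\ 1-\eta/\eta'. \tag{6}$$

*Proof.* For $t<\Lambda(\eta')$, choose a factorization in (4) whose value at $\eta'$ exceeds $t$. The event $\{D\ge Q_G(1-\eta')\}$ has probability at least $\eta'$ and is independent of $\Delta_n$. Together with $\{\Delta_n\le t\}$ it implies the event in (5), and the total variation term is zero. Thus $\eta'\,\mathbb P_0\{\Delta_n\le t\}\le\eta$. Let $t\uparrow\Lambda(\eta')$. ∎

The proof keeps $\mu$ fixed, so knowing the design does not help.

## 4 Attainability

Bounded factors are the only obstruction. The procedure that shows this protects against every split into field and noise that the residuals allow.

Let $m=\lceil n/2\rceil$. A *pilot* is any function $\hat\theta:\mathbb R^d\to[-B,B]$ fitted on the first $n-m$ observations. Let $\Pi_m$ be the empirical law of the pairs
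$$(U_i,Z_i)=(\hat\theta(X_i),\,Y_i-\hat\theta(X_i))$$
over the other $m$ observations. Let $\Pi_0$ be their true law given the pilot. Define

$$\mathsf d(\Pi,\Pi')=\sup_{I,J\text{ intervals}}\big|\sqrt{\Pi(I\times J)}-\sqrt{\Pi'(I\times J)}\big|,\qquad \delta_m=2\sqrt{\frac{\log\{8m(2m+1)^4\}}{m}} .$$

We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Over a class of sets with shatter coefficient $\mathbb S$, each of $\sup(\Pi_0-\Pi_m)/\sqrt{\Pi_0}$ and $\sup(\Pi_m-\Pi_0)/\sqrt{\Pi_m}$ exceeds $t$ with probability at most $4\,\mathbb S(2m)e^{-mt^2/4}$. Rectangles have $\mathbb S(2m)\le(2m+1)^4$, so

$$\mathbb P\{\mathsf d(\Pi_m,\Pi_0)>\delta_m\}\le 1/m. \tag{7}$$

A *candidate* is a law for a triple $(U,D,\varepsilon)$ such that

$$|U|\le B,\qquad U+D\in[0,B],\qquad \varepsilon\text{ is independent of }(U,D),\qquad \mathsf d\big(\mathcal L(U,D+\varepsilon),\Pi_m\big)\le\delta_m .$$

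In particular $D\in[-B,2B]$. With $\sup\emptyset=-\infty$, set

$$T_n^*(x)=\hat\theta(x)+\hat t,\qquad \hat t=\sup_{\text{candidates}}\big\{Q_D(1-\eta+1/m)+Q_\varepsilon(1-\alpha)\big\}. \tag{8}$$

For the finitely many $n$ with $1/m\ge\eta$ or $\delta_m^2\ge\alpha$, put $T_n^*=\infty$. The constraints are Borel in the data and the candidate, so $\hat t$ is universally measurable. Every candidate has $\mathbb P\{D+\varepsilon>\max_iZ_i\}\le\delta_m^2<\alpha$, which gives the crude bound

$$\hat t\le\max_i Z_i+3B. \tag{9}$$

Call the pilot *consistent* at the baseline if, for some constant $c_0$,
$$e_n=\mathbb E_0\,|\theta_0(X_{n+1})-\hat\theta(X_{n+1})-c_0|\to0 .$$
Call it *polynomially accurate* if $e_n=O(n^{-\gamma})$ for some $\gamma>0$.

**Theorem 4 (Honest attainment).** *For every pilot and every $n$, the threshold $T_n^*$ is honest. At every baseline where the pilot is consistent, its inflation satisfies $\Delta_n\le\Lambda(\eta)+o_P(1)$.*

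*Proof. Honesty.* By (7), with probability at least $1-1/m$ the true triple $(\hat\theta(X),\theta(X)-\hat\theta(X),\varepsilon)$ is a candidate. Then $T_n^*(x)-\theta(x)\ge Q_F(1-\alpha)$ whenever $\theta(x)-\hat\theta(x)\le Q_D(1-\eta+1/m)$. The remaining $x$ have mass at most $\eta-1/m$. This gives (2).

*Compactness.* It suffices to show $\hat t\le c_0+Q_{F_0}(1-\alpha)+\Lambda(\eta)+o_P(1)$. By passing to subsequences, assume that $\int|\theta_0-\hat\theta-c_0|\,d\mu\to0$ and $\mathsf d(\Pi_m,\Pi_0)\to0$ almost surely. Fix such a realization and any sequence of candidates $(U_n,D_n,\varepsilon_n)$. Then
$$(U_n,\,D_n+\varepsilon_n)\Rightarrow(\theta_0(X)-c_0,\ c_0+\varepsilon_0),$$
where $\varepsilon_0\sim F_0$ is independent of $X$. Since $U_n$ and $D_n$ are bounded, the triples are tight. Let $(U,D,\varepsilon)$ be a subsequential limit. It has $\varepsilon$ independent of $(U,D)$, $U+D\in[0,B]$, and $D-c_0+\varepsilon\sim F_0$.

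*The limit fits in the headroom.* The variables $U$ and $D+\varepsilon$ are independent, so
$$\mathbb Ee^{isU+itD}\;\mathbb Ee^{it\varepsilon}=\mathbb Ee^{isU}\;\mathbb Ee^{itD}\;\mathbb Ee^{it\varepsilon}.$$
For small $t$ we may cancel $\mathbb Ee^{it\varepsilon}$. What remains on each side is entire in $t$, so $U$ and $D$ are independent. The diameters of their laws therefore add, and $\operatorname{diam}\mathcal L(D)\le B-b=\ell$. Thus $(D-c_0,\varepsilon)$ is a factorization allowed in (4), and (3) finishes the proof. ∎

No smoothness is hidden in the consistency of the pilot.

**Lemma 5 (A universal pilot).** *For fixed $d$, there is one pilot that is consistent at every baseline. It is polynomially accurate when $F_0$ is Gaussian, $\mu$ has compact support and $\theta_0$ is Hölder of any order $s\in(0,1]$.*

*Proof.* Put $k=n-m$ and partition $\mathbb R^d$ into cubes of side $h=k^{-1/(2d)}$. The functional $J(F)=2\int_{1/4}^{3/4}Q_F$ is weakly continuous, shift equivariant and monotone in stochastic order. Let $\hat\theta(x)$ be $J$ of the empirical law of the responses in the cube of $x$, minus $J$ of the empirical law of all $k$ responses. Clip it to $[-B,B]$, and use $0$ on empty cubes.

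Partitioning estimates of $\mathbb E[\varphi(Y)\mid X]$ are consistent in $L^2(\mu)$ for every $\mu$ and bounded $\varphi$, when $h\to0$ and $kh^d\to\infty$ (Györfi et al., 2002, Theorem 4.2). Apply this to a countable convergence-determining family containing $\varphi=1$. The empirical law in the cube of $X$ then converges weakly, in probability, to $\delta_{\theta_0(X)}*F_0$. Hence $\hat\theta(X)\to\theta_0(X)-c_0$ in probability, where $c_0=J(\mathcal L(Y))-J(F_0)\in[0,B]$. Boundedness gives $e_n\to0$.

For the rate, $J$ is $2$-Lipschitz in the Wasserstein distance $W_1$. Under Gaussian tails, an empirical law of $N$ points has expected $W_1$ error $O(N^{-1/2})$. The field varies by $O(h^s)$ within a cube, and $O(h^{-d})$ cubes carry all the mass. So $e_n=O(h^s+(kh^d)^{-1/2})$. ∎

A monotone function has countably many jumps. For atomless $\mu$ and every other $\eta$, Theorems 3 and 4 therefore show that $\Lambda(\eta)$ is exactly the least $t$ for which an honest sequence can have $\Delta_n\le t+o_P(1)$.

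## 5 The factorization reading

**Corollary 6 (When honesty is free).** *Let $\mu$ be atomless and $F_0$ continuous. Honest thresholds with $(\Delta_n)_+\to0$ in probability exist for every $\eta$ if and only if $F_0$ has no nondegenerate factor of diameter at most $\ell$.*

*Proof.* With no such factor, $\Lambda\equiv0$ and Theorem 4 applies with the pilot of Lemma 5.

Otherwise write $F_0=G*F$, with $G$ nondegenerate, $\operatorname{diam}G\le\ell$ and $\max\operatorname{supp}G=0$. Let $q=Q_{F_0}(1-\alpha)$, so $F_0(q)=1-\alpha$. If $Q_F(1-\alpha)\le q$, then $F(q)\ge1-\alpha$ and $F(t)>1-\alpha$ for $t>q$. This would give $F_0(q)=\int F(q-u)\,G(du)>1-\alpha$. Hence

$$Q_F(1-\alpha)>Q_{F_0}(1-\alpha). \tag{10}$$

Since $Q_G(1-\eta')\to0$ as $\eta'\to0$, we have $\Lambda(2\eta)>0$ for small $\eta$. Apply Theorem 3. ∎

**Proposition 7 (Both cases occur).**

1. *If the moment generating function of $F_0$ is entire and has finitely many zeros, then $F_0$ has no nondegenerate bounded factor. This includes every Gaussian law.*
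2. *The densities with no nondegenerate bounded factor form a dense $G_\delta$ among all probability densities, in the $L^1$ metric.*
3. *Let $\ell>0$. Suppose $F_0$ has a density with $f_0(y+a)\le e^{Ka}f_0(y)$ for some $K>0$, all $y$ and all $a>0$. Then $\Lambda(\frac12)>0$.*

*Proof.* (1) The moment generating function of a bounded factor divides that of $F_0$, so it has finitely many zeros. It has exponential type and is real on the real axis. By Hadamard's theorem it equals $p(z)e^{\lambda z}$, with $p$ a polynomial and $\lambda$ real. It is bounded on the imaginary axis, so $p$ is constant and the factor is degenerate.

(2) Let $\mathcal A_k$ be the set of densities having a factor on $[0,k]$ with variance at least $1/k$. Along a convergent sequence both factors are tight, so $\mathcal A_k$ is closed. The set in question is the complement of $\bigcup_k\mathcal A_k$. By (1) it contains every density $p^2\phi$, with $p$ a polynomial and $\phi=\Phi'$. These are dense, because polynomials are dense in $L^2(\phi)$.

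(3) Put $r=e^{-K\ell}$ and
$$f(y)=(1+r)\sum_{j\ge0}(-r)^jf_0(y+j\ell),\qquad G=\frac{\delta_0+r\,\delta_{-\ell}}{1+r}.$$
The series converges in $L^1$ and alternates with nonincreasing terms. So $f$ is a probability density, and telescoping gives $G*f=f_0$. Since $Q_G(\frac12)=0$, (10) gives the claim. ∎

Part (3) covers examples (A) and (C), as well as Laplace, logistic and Student noise. For them, under an atomless design with positive headroom, a fixed positive inflation occurs with probability at least $1-2\eta$ at every sample size. The three examples obey the same lower bound in [H], but here only (B) allows vanishing inflation.

Factorization of probability laws is classical (Linnik and Ostrovskii, 1977). Part (1) is a standard argument there, and the Gaussian case also follows from Cramér's theorem. Part (2) is a variant of the category theorem of Parthasarathy, Rao and Varadhan (1962). Delaigle and Hall (2016) assume indecomposability of a signal to identify it under unknown noise. Here nothing about factors is assumed for validity. They determine only the price.

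## 6 Zeros and variance

A Gaussian law has no nondegenerate bounded factor, but laws close to it do. To bound the spread of those factors we use the following inequality.

**Theorem 8 (A zero-free disc bounds the variance).** *Let $D$ take values in an interval of length $\ell$. If $M(z)=\mathbb Ee^{zD}$ has no zeros in $|z|<\rho$, then*

$$\operatorname{Var}D\le\frac{\pi\ell}{4\rho}. \tag{11}$$

*Equality holds for $D=(\pi/\rho)\,\mathrm{Binomial}(k,\frac12)$ with $\ell=k\pi/\rho$.*

*Proof. Normalization.* Center $D$, put $v=\operatorname{Var}D$, and let $[d_-,d_+]$ be the convex hull of its support. As $x\to\pm\infty$, the law tilted by $e^{xD}$ concentrates at $d_\pm$. Hence, uniformly for bounded $y$,

$$\frac{M(x+iy)}{M(x)}\to e^{iyd_\pm},\qquad \frac{M'(x+iy)}{M(x+iy)}\to d_\pm . \tag{12}$$

So each horizontal strip contains finitely many zeros. By decreasing $\rho$ arbitrarily little and rescaling, we may assume that $\rho=1$ and that no zero lies on $\operatorname{Im}z=2$.

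*A harmonic weight.* For $z=x+iy$ with $0\le y\le2$, let
$$h(z)=\frac12\coth\frac{\pi z}{2}-\frac\pi4(z-2i)\coth^2\frac{\pi z}{2},\qquad p=\operatorname{Im}h .$$
The singularity at $2i$ is removable, and $h(z)-2i/(\pi z^2)$ is analytic at $0$. The function $h_0(x)=h(x+2i)$ is real, and $h(x)=h_0(x)+\frac{i\pi}{2}\coth^2\frac{\pi x}2$. Therefore $p=0$ on the top edge, and $\partial_yp=h_0'(x)$ on both edges. As $|x|\to\infty$, we have $p\to\frac\pi4(2-y)$ and $\partial_xp\to0$, exponentially fast.

*The weight is nonnegative outside the unit disc.* Put $S=\sinh\pi x$, $s=\sin\pi y$ and $W=\cosh\pi x-\cos\pi y$. Then $\coth(\pi z/2)=(S-is)/W$, and
$$4W^2p=\pi(2-y)(S^2-s^2)+2s(\pi xS-W).$$
Suppose $0\le y\le1$ and $|z|\ge1$, and write $w=1-y$. Then $x^2\ge w$, so $S^2\ge\pi^2w$. Also $0\le s^2\le s\le\pi w$ and $\pi xS-W\ge-2$. Thus
$$4W^2p\ge\pi(\pi^2-\pi-4)\,w\ge0 .$$
On $1\le y\le2$ the function $p$ is bounded, harmonic and nonnegative on both edges, so it is nonnegative throughout. Since it vanishes on the top edge, $h_0'\le0$.

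*Green's identity.* Let $u=\log|M|$. Take the rectangle $[-N,N]\times[0,2]$ with a half-disc of radius $r$ removed at the origin. With $\nu$ the outward normal and $z_j$ the enclosed zeros,
$$\oint(p\,\partial_\nu u-u\,\partial_\nu p)=2\pi\sum_jp(z_j)\ge0 .$$
Let $r\to0$ and then $N\to\infty$. The boundary has three contributions.

- On the bottom edge $\partial_yu=0$, and on the top edge $p=0$. Together they give $\int_{-N}^N h_0'(x)\{u(x)-u(x+2i)\}\,dx$. This is nonpositive, since $|M(x+2i)|\le M(x)$.
- By (12), the vertical edges give $(d_+-d_-)\int_0^2\frac\pi4(2-y)\,dy\le\pi\ell/2$ in the limit.
- On the half-circle $z=re^{i\varphi}$, we have $u=\frac v2r^2\cos2\varphi+O(r^3)$ and $p=\frac2\pi r^{-2}\cos2\varphi+O(1)$. Its contribution tends to $-\frac{4v}\pi\int_0^\pi\cos^22\varphi\,d\varphi=-2v$.

Hence $2v\le\pi\ell/2$, which is (11). For the binomial, the nearest zeros are $\pm i\rho$ and the variance is $k\pi^2/(4\rho^2)$. ∎

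The order $\ell/\rho$ follows from the Borel–Carathéodory inequality. Control of cumulants by zero-free regions is the basis of the central limit theorems of Lebowitz et al. (2016), Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021), and we use that idea again below. What Theorem 8 adds is the sharp constant, which we have not seen stated.

## 7 Gaussian noise: the exact constant

**Theorem 9 (The price under Gaussian noise).** *Let $\mu$ be atomless and let $F_0$ be Gaussian with variance $\sigma^2>0$. Every honest sequence $T_n$ satisfies*

$$\liminf_{n\to\infty}\ (\log n)^{1/4}\,S(T_n)\ \ge\ \tfrac12\,z_{1-\eta}\sqrt{\pi\sigma\ell}. \tag{13}$$

*If the pilot is polynomially accurate, then $(\log n)^{1/4}S(T_n^*)$ converges to the right side.*

The threshold $T_n^*$ is not told $\sigma$, the headroom, or that the noise is Gaussian. By Lemma 5, a single procedure attains the constant at every Hölder field on a compactly supported atomless design. In both halves of the proof we shift and rescale so that $F_0=N(0,1)$, and write $\rho=\sqrt{\log n}$.

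*Proof of the lower bound. An approximate factorization.* Assume $\ell>0$. Put $a=\pi/\sqrt{\log(n\log n)}$ and $q=e^{-a^2}$. Let $N$ be integer valued, with $\mathbb P\{N=j\}\propto q^{j^2}$. Jacobi's triple product is
$$\sum_{j\in\mathbb Z}q^{j^2}w^j=\prod_{j\ge1}(1-q^{2j})(1+q^{2j-1}w)(1+q^{2j-1}w^{-1}).$$
It represents $N$ as $\sum_{j\ge1}(\xi_j-\xi_j')$, where all the variables are independent and $\xi_j,\xi_j'$ are Bernoulli with odds $q^{2j-1}$ (compare Kemp, 1997). With $k=\lfloor\ell/(2a)\rfloor$ and an independent standard normal $Z_0$, let $G$ and $F$ be the laws of
$$D=a\sum_{j\le k}(\xi_j-\xi_j'),\qquad \varepsilon=a\sum_{j>k}(\xi_j-\xi_j')+Z_0/\sqrt2 .$$
Then $\operatorname{diam}G\le\ell$.

*Indistinguishability.* By Poisson summation, the density of $D+\varepsilon=aN+Z_0/\sqrt2$ is proportional to
$$e^{-y^2/2}\sum_{j\in\mathbb Z}e^{-2(aj-y/2)^2}\ \propto\ e^{-y^2/2}\sum_{j\in\mathbb Z}e^{-\pi^2j^2/(2a^2)}e^{i\pi jy/a}.$$
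Its ratio to $\phi$ is $1+O((n\log n)^{-1/2})$, uniformly in $y$. So $\chi^2(G*F\,\|\,F_0)=o(1/n)$, and the total variation in (5) tends to zero.

*Inflation.* Since $ka^2\to0$, the Bernoulli probabilities for $j\le k$ tend uniformly to $\frac12$. Thus
$$\tau^2:=\operatorname{Var}D\sim\frac{\ell a}4\sim\frac{\pi\ell}{4\rho},\qquad D/\tau\Rightarrow N(0,1).$$
The density of $F$ has a derivative bounded uniformly in $n$, and $\mathbb ED=0$. Taylor's formula gives $\sup|G*F-F|=O(\tau^2)$, so $Q_F(1-\alpha)=z_{1-\alpha}+O(\tau^2)$. With $\bar\Phi=1-\Phi$, Lemma 2 now yields $\mathbb E_0\bar\Phi(\Delta_n/\tau)\le\eta+o(1)$. The function $\bar\Phi$ is decreasing, and convex on $[0,\infty)$. By Jensen's inequality, $\bar\Phi(S(T_n)/\tau)\le\eta+o(1)$, which is (13). ∎

*Proof of attainment.* Call a quantity *negligible* if it is $O(n^{-\gamma})$ for some $\gamma>0$. Multiplication by $e^{O(\rho^{7/4})}$ preserves this property.

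*Reduction to one candidate.* Put $U_0=\hat\theta(X)$ and $D_0=\theta_0(X)-U_0-c_0$, which is bounded. Subtract $c_0$ from the $Z_i$, from $\hat t$ and from each candidate's $\varepsilon$. Then $\Pi_0$ is the law of $(U_0,D_0+Z_0)$, with $Z_0$ an independent standard normal. Also $\Delta_n=\hat t-z_{1-\alpha}-D_0$, with $D_0$ evaluated at the test point.

Suppose $e_n=O(n^{-\gamma})$. Call the sample *good* if $\int|D_0|\,d\mu\le n^{-\gamma/2}$ and $\mathsf d(\Pi_m,\Pi_0)\le\delta_m$. Other samples have negligible probability. By (9) and Cauchy–Schwarz, they contribute a negligible amount to $S(T_n^*)$. It therefore suffices to take any sequence of good samples, with one candidate $(U,D,\varepsilon)$ for each, and prove

$$Q_D(1-\eta+1/m)+Q_\varepsilon(1-\alpha)\le z_{1-\alpha}+\big(z_{1-\eta}\sqrt{\pi\ell/4}+o(1)\big)\rho^{-1/2}. \tag{14}$$

Write $Z=D+\varepsilon$ and $M(z)=\mathbb Ee^{zD}$. Let $H$ and $H_0$ be the laws of $Z$ and $D_0+Z_0$. The law of $(U,Z)$ is within $\delta=2\delta_m=e^{-\rho^2/2+O(\rho)}$ of $\Pi_0$ in the distance $\mathsf d$. Fix $0<\kappa<\frac14$. Constants below may depend on $\kappa$.

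Suppose a signed measure $\lambda$ has absolute value at most $\beta$ on every subinterval of an interval $J$ of length at most one. Integration by parts gives

$$\Big|\int_Je^{zy}\,d\lambda\Big|\le(1+|z|)\,\beta\,\sup_{y\in J}|e^{zy}|. \tag{15}$$

*Step 1: no zeros in $|z|\le(1-\kappa)\rho$.* Take $z=s+it$ in this disc. Put $A=|t|+\kappa\rho$ and $I=[s-A,s+A]$. If $|y|\le3\rho$ and $J\subset[y-1,y+1]$ is an interval, then
$$|H(J)-H_0(J)|\le2\delta\sqrt{H_0(J)}+\delta^2\le e^{O(\rho)}\big(e^{-\rho^2/2-y^2/4}+e^{-\rho^2}\big).$$
Now let $J$ be any interval within the $2B$-neighbourhood of $I$, and let $\zeta\in\{z,s\}$. Cut $J$ into unit pieces and apply (15), using $sy-y^2/4\le s^2$ and $sy\le s^2+|s|A+O(\rho)$. Since $|e^{z^2/2}|=e^{(s^2-t^2)/2}$,

$$\frac{\big|\int_Je^{\zeta y}\,d(H-H_0)\big|}{|e^{z^2/2}|}\le e^{O(\rho)}\Big(e^{(|z|^2-\rho^2)/2}+e^{(|s|+|t|)^2/2+\kappa\rho^2-\rho^2}\Big)\le e^{-\kappa\rho^2/2+O(\rho)}. \tag{16}$$

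The last step uses $(|s|+|t|)^2/2\le|z|^2$. Because $D_0$ is bounded, the Gaussian tail bound gives

$$\frac{1}{|e^{z^2/2}|}\int_{|y-s|\ge A-2B}e^{sy}\,dH_0\le e^{(t^2-A^2)/2+O(\rho)}\le e^{-\kappa^2\rho^2/2+O(\rho)}. \tag{17}$$

Because $\mathbb E|D_0|$ is negligible, $\int e^{zy}\,dH_0=e^{z^2/2}\,\mathbb Ee^{zD_0}=e^{z^2/2}(1+o(1))$. With (16) and (17), this gives $\int_Ie^{zy}\,dH=e^{z^2/2}(1+o(1))$.

The events $\{\varepsilon\in I\}$ and $\{Z\in I\}$ differ only when $Z$ is within $2B$ of an endpoint of $I$. By (16) with $\zeta=s$ and (17), that region contributes $o(|e^{z^2/2}|)$. Independence of $D$ and $\varepsilon$ now gives, uniformly on the disc,
$$M(z)\;\mathbb E[e^{z\varepsilon};\varepsilon\in I]=\mathbb E[e^{zZ};\varepsilon\in I]=e^{z^2/2}(1+o(1)).$$
So $M$ has no zeros there for large $n$.

Let $K(z)=\log\mathbb Ee^{z(D-\mathbb ED)}$ with $K(0)=0$, and put $v=\operatorname{Var}D$. On the disc, $\operatorname{Re}K\le3B\rho$. By Borel–Carathéodory, $|K|\le C\rho$ on $|z|\le(1-2\kappa)\rho$. Cauchy's estimates then give

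$$v\le C/\rho,\qquad |K(z)-vz^2/2|\le C|z|^3/\rho^2\quad\text{for }|z|\le\rho/4. \tag{18}$$

*Step 2: only the headroom is available.* Uniformly over intervals $I$ and $|t|\le\rho$,

$$\mathbb E[e^{itZ};U\in I]=\mathbb P\{U\in I\}\,e^{-t^2/2}+\text{negligible}. \tag{19}$$

Under $\Pi_0$ this holds because $\mathbb E|D_0|$ is negligible. It transfers to the candidate by (15), since the two laws differ by at most $2\delta$ on rectangles and both give negligible mass to $|Z|>\rho$.

Let $[u_-,u_+]$ be the convex hull of the support of $\theta_0(X)-c_0$, so $u_+-u_-=b$. Take $I=[u_+-\kappa,\infty)$. Since $U\Rightarrow\theta_0(X)-c_0$, we have $\liminf\mathbb P\{U\in I\}>0$. Define
$$g(z)=\mathbb E[e^{zD}\mid U\in I]-M(z).$$
For $|t|\le1$, (19) shows that $g(it)\,\mathbb Ee^{it\varepsilon}$ is negligible and that $|\mathbb Ee^{it\varepsilon}|\ge|\mathbb Ee^{itZ}|\ge\frac12$. So $g$ is negligible on the segment $[-i,i]$. Everywhere, $|g(z)|\le2e^{2B|z|}$.

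Apply Hadamard's three-circles theorem to $w\mapsto g(\frac i2(w+w^{-1}))$, with radii $1$, $\rho^{3/2}$ and $\rho^{7/4}$. The inner circle receives weight $\frac17$, so the function is negligible on the middle circle. In particular $g(\pm r)$ is negligible, where $r=\frac12(\rho^{3/2}-\rho^{-3/2})$.

On $\{U\in I\}$ we have $D\le B-u_++\kappa$. Hence $M(r)\le2e^{r(B-u_++\kappa)}$ for large $n$, and Markov's inequality gives $\mathbb P\{D>B-u_++2\kappa\}\le2e^{-\kappa r}$. The same argument with $I=(-\infty,u_-+\kappa]$ and $-r$ gives $\mathbb P\{D<-u_--2\kappa\}\le2e^{-\kappa r}$.

Clip $D$ to the interval between these two bounds, which has length $\ell+4\kappa$. On $|z|\le(1-2\kappa)\rho$, clipping changes $M$ by at most $e^{O(\rho)-\kappa r}$, while $|M|\ge e^{-C\rho}$. So the clipped variable has a zero-free moment generating function on that disc. Its variance differs from $v$ by $O(e^{-\kappa r})$. Theorem 8 gives $\limsup\rho v\le\pi(\ell+4\kappa)/\{4(1-2\kappa)\}$. Since $\kappa$ is arbitrary,

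$$\limsup\rho v\le\pi\ell/4. \tag{20}$$

*Step 3: the quantile of $D$.* By (18), $K(it\sqrt\rho)=-\rho vt^2/2+o(1)$ for fixed $t$. So $\sqrt\rho\,(D-\mathbb ED)$ is tight, and by (20) each of its limits is a centered normal law with variance at most $\pi\ell/4$. By (3),

$$Q_D(1-\eta+1/m)-\mathbb ED\le\big(z_{1-\eta}\sqrt{\pi\ell/4}+o(1)\big)\rho^{-1/2}. \tag{21}$$

*Step 4: the quantile of $\varepsilon$.* The variable $\varepsilon+\mathbb ED$ has characteristic function $e^{-K(it)}\,\mathbb Ee^{itZ}$. Clip it to $[-2\rho,2\rho]$, which changes it with negligible probability, and let $\psi$ be the resulting characteristic function. By (18) and (19),
$$|\psi(t)-e^{-t^2/2}|\le C\rho^{-1}t^2e^{-t^2/4}+\text{negligible},\qquad|t|\le\rho/4 .$$
For $|t|\le\rho^{-2}$ we use instead the bound $3\rho|t|$, which follows from the clipping. Esseen's smoothing inequality (Petrov, 1975, Chapter V) gives
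$$\sup_y|\mathbb P\{\varepsilon+\mathbb ED\le y\}-\Phi(y)|\le C\int_{|t|\le\rho/4}\frac{|\psi(t)-e^{-t^2/2}|}{|t|}\,dt+\frac C\rho=O(1/\rho).$$
Thus $Q_\varepsilon(1-\alpha)+\mathbb ED=z_{1-\alpha}+O(1/\rho)$. Adding (21) proves (14). ∎

The two halves meet for a simple reason. A sample of size $n$ excludes zeros out to radius about $\sqrt{\log n}/\sigma$. Among bounded laws with no zeros in that disc, a symmetric binomial has the largest variance for its range. The triple product hides a nearly binomial factor in the noise, with zeros just outside the disc.

**Remark 10 (The range must be known).** Suppose honesty is required over $\mathcal M_B$ for all $B$ at once. Let $\mu$ be atomless, $F_0=N(0,\sigma^2)$ and $\alpha\le\frac12$. By truncating far out, Lemma 2 applies to $G=N(0,\tau^2)$ and $F=N(0,\sigma^2-\tau^2)$. The Jensen step above, optimized over $\tau$, gives
$$S(T_n)\ge\sigma\Big(\sqrt{z_{1-\alpha}^2+z_{1-\eta}^2}-z_{1-\alpha}\Big)\qquad\text{for every }n.$$
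This is the familiar confounding of signal with unknown variance (Baraud, 2004). Any known finite $B$ removes it.

## 8 Two consequences

In high dimension, the logarithmic price is also the price over a Hölder ball.

**Corollary 11 (Smoothness does not help in high dimension).** *Fix $0<s\le1$ and $L>0$, and let $d=d_n\ge\log n$. Require honesty only over those members of $\mathcal M_B$ with $|\theta(x)-\theta(x')|\le L\|x-x'\|_2^s$, the design and noise remaining unrestricted. At the baseline with uniform design on $[0,1]^d$, constant field and $N(0,\sigma^2)$ noise, the least possible $S(T_n)$ is asymptotic to $\frac12z_{1-\eta}\sqrt{\pi\sigma B}\,(\log n)^{-1/4}$.*

*Proof.* For attainment use $T_n^*$ with $\hat\theta=0$, whose analysis does not involve $d$.

For the lower bound, draw $n^3$ independent uniform points, and put $r=(B/L)^{1/s}$. Two of them lie within distance $r$ with probability at most $n^6(2\pi er^2/d)^{d/2}\to0$. Otherwise any values in $[0,B]$ at these points satisfy the Hölder condition. They extend to an admissible field by McShane's formula and clipping. In the proof of Lemma 2, use these points as the cells and their empirical law as the design. With probability tending to one the sample repeats no point, and then, averaged over the construction, the covariates are i.i.d. uniform. So (5) holds up to $o(1)$, and the proof of (13) is unchanged. ∎

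The results also apply to ordinary regression, with $Y$ the response itself.

**Corollary 12 (Shrinking intervals for the regression function).** *There is an interval $C_n(X_{n+1})$ that contains the conditional median of $Y$ at $X_{n+1}$ with probability at least $1-\eta$, for every $n$ and every model in $\mathcal M_B$ whose noise has a unique median. At such a model, its length tends to zero in probability if the noise has no nondegenerate factor of diameter at most $\ell$. For Gaussian noise, an atomless design and a polynomially accurate pilot,*
$$(\log n)^{1/4}\,\mathbb E_0|C_n|\ \to\ z_{1-\eta/2}\sqrt{\pi\sigma\ell},$$
*and no interval with the same guarantee has a smaller lower limit.*

*Proof.* Apply (8) with levels $(\frac12,\frac\eta2)$ to $Y$ and to $B-Y$. This gives the two endpoints. Theorem 4, Lemma 5 and Theorem 9 give the coverage and the upper bounds.

For the lower bound, center $F_0$ and take $G,F$ from the proof of (13), rescaled by $\sigma$. The law $F$ is symmetric with a positive density, so its median is $0$. The proof of Lemma 2, with $F'=F$, gives
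$$\mathbb P_0\{\theta_0(X_{n+1})+D\in C_n\}\ge1-\eta-o(1).$$
An interval of length $w$ contains $D$ with probability at most $2\Phi(w/2\tau)-1+o(1)$, uniformly in its position and length. By concavity, $\mathbb E_0|C_n|\ge(2z_{1-\eta/2}-o(1))\tau$, which is the claim. ∎

## 9 What it says for conformal prediction

Three settings should be distinguished. At a fixed point, honesty needs a known modulus of continuity and pays for a local bump, as in [H]. At a random point with no assumptions, it pays for every way of writing the score law as a mixture, and the cost persists. At a random point with independent noise and a known range, it pays only for bounded convolution factors. There may be none, and then conditional coverage can be certified with vanishing inflation for every measurable field in that range.

The limits should be read with the result. Independence of the noise is an assumption. We do not give an efficient algorithm for the supremum in (8). We obtain a rate only for Gaussian noise, and it is slow. By Theorem 9, that slowness belongs to the problem: even when a plug-in threshold is accurate at a polynomial rate, certifying it over $\mathcal M_B$ with positive headroom costs order $(\log n)^{-1/4}$.

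## References

[H] Source note on honest local coverage, with opening section "Two guarantees, one honest". Title and authors are omitted in the copy available.

Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* 32.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Stat.* 14.

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). The limits of distribution-free conditional predictive inference. *Inf. Inference* 10.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.

Cai, T. T., Low, M. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. *J. Amer. Statist. Assoc.* 109.

Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. *J. R. Stat. Soc. B* 78.

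Eremenko, A. and Fryntov, A. (2021). Stability in the Marcinkiewicz theorem. arXiv:2106.14078.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.

Kemp, A. W. (1997). Characterizations of a discrete normal distribution. *J. Statist. Plann. Inference* 63.

Lebowitz, J., Pittel, B., Ruelle, D. and Speer, E. (2016). Central limit theorems, Lee–Yang zeros, and graph-counting polynomials. *J. Combin. Theory A* 141.

Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. arXiv:2105.14075.

Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *J. R. Stat. Soc. B* 76.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* 17.

Linnik, Yu. V. and Ostrovskii, I. V. (1977). *Decomposition of Random Variables and Vectors.* Amer. Math. Soc.

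Medarametla, D. and Candès, E. (2021). Distribution-free conditional median inference. arXiv:2102.07967.

Michelen, M. and Sahasrabudhe, J. (2019). Central limit theorems and the geometry of polynomials. arXiv:1908.09020.

Parthasarathy, K. R., Rao, R. R. and Varadhan, S. R. S. (1962). On the category of indecomposable distributions on topological groups. *Trans. Amer. Math. Soc.* 102.

Petrov, V. V. (1975). *Sums of Independent Random Variables.* Springer.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *Proc. Asian Conf. Mach. Learn.*, PMLR 25.
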